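# SAFEGUARDING A LEARNED MINIMAX OPTIMIZER: A PROOF BY BISECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learned minimax solver can be made provably reliable by testing each of its updates and replacing the bad ones with Halpern steps. This is the main theorem of Shen et al. (2021). Their proof, like the other proofs of the sharp Halpern rate that we know, rests on a quadratic identity between consecutive iterates. This paper replaces that computation with a geometric observation: the perpendicular bisector of an iterate and its image has every solution on one side, while the starting point lies far away on the other. The proof uses only that the resolvent is 1-Lipschitz and that affine functions preserve averages. We also correct a factor of 2. The theorem is printed for the residual $u-Ju$, whereas its published proof concerns $\frac12(u-Ju)$. The printed form is false. We prove the other form with the same constants, show that the factor 2 cannot be reduced, and obtain the printed inequality itself when the method is run with the reflected resolvent.

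## 1 INTRODUCTION

Zero-sum games and robust learning lead to the problem $\min_x\max_y f(x,y)$. Throughout, $f:\mathbb R^m\times\mathbb R^n\to\mathbb R$ is convex in $x$, concave in $y$, and has a *saddle point*, that is, a pair $(x^\star,y^\star)$ with

$$f(x^\star,y)\le f(x^\star,y^\star)\le f(x,y^\star)\quad\text{for all }(x,y).\tag{1}$$

In *learning to optimize* (**L2O**), a trained network proposes the iterates, and on unfamiliar instances they may diverge. Shen et al. (2021) therefore add a safeguard to their Twin-L2O solver. A proposal is kept if it passes an energy test, and otherwise a step of the Halpern (1967) iteration is taken. Their Theorem 3.1 bounds the residual, whatever the network proposes.

The difficulty lies in the fallback step, which must preserve the progress certified by earlier tests. The usual treatment substitutes the update rule into a quadratic inequality, expands, and regroups the terms into a potential function. This paper asks: *can the bound, with its exact constants, be obtained without that computation?*

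**Contribution:** We give such a proof. It follows the position of the starting point relative to one hyperplane. A fallback step is handled by evaluating two affine functions and comparing two distances. The first iteration needs no separate argument, and neither firm nonexpansiveness nor cocoercivity is invoked. No result on the Halpern iteration is assumed.

We also settle the correct form of the theorem. Inequality (8) of Shen et al. (2021) fails as printed, already for $f(x,y)=xy$ at the second iterate. We prove the bound that their argument leads to, for every nonexpansive map, together with their conclusion on limit points.

## 2 RELATED WORK

### 2.1 Rates for the Halpern Iteration

Sabach & Shtern (2017) obtain an $O(1/k)$ residual bound, and Chen (2026) gives a short proof in normed spaces. Both use other step sizes and have larger constants. The sharp Hilbert space bound is due to Lieder (2021). Kim (2021) proves it for an equivalent accelerated proximal method, and Park & Ryu (2022) give a matching complexity lower bound.

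Diakonikolas (2020) introduces the potential function behind the shortest proofs we know; see also Diakonikolas & Wang (2021). Recent work on finding simple proofs systematically again treats this method through potential functions (Yoon et al., 2026; Berg Thomsen et al., 2026). Closest to our invariant is the adaptive Halpern method of He et al. (2024), extended by He & Dong (2026). Their parameter $\varphi_k$ is what we call the level of the starting point. They prove $\varphi_k\ge k$ for their iteration by expanding squared norms.

The fact that the bisector of $u$ and $Tu$ bounds a half-space containing all fixed points of $T$ is classical. It underlies hybrid projection methods (Bauschke & Combettes, 2001; Nakajo & Takahashi, 2003). Our addition is to carry out the induction by comparing two consecutive bisectors.

### 2.2 Safeguarded Learning to Optimize

Andrychowicz et al. (2016) train recurrent networks as optimizers. Heaton et al. (2020) safeguard learned solvers for convex problems, and Shen et al. (2021) combine that idea with the potential of Diakonikolas (2020). Martin & Belgioioso (2026) instead retain convergence by restricting the learned component to summable perturbations.

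## 3 METHOD

### 3.1 Main Framework: The Safeguarded Iteration

Write $u=(x,y)$ and $\partial f=(\partial_x f,\partial_y(-f))$. Fix $\alpha>0$ and let $J=(\mathrm{Id}+\alpha\partial f)^{-1}$. We rely on the same standard background as Shen et al. (2021). The operator $\partial f$ is maximal monotone (Rockafellar, 1970). Hence $J$ and $2J-\mathrm{Id}$ are single-valued, everywhere defined and *nonexpansive*, meaning 1-Lipschitz (Bauschke & Combettes, 2011, Chapter 23). The fixed points of either map are the zeros of $\partial f$, which are the saddle points of $f$.

For any nonexpansive map $T$ of $\mathbb R^{m+n}$ and starting point $u^1$, set

$$F(u):=\tfrac12(u-Tu),\qquad E_k(u):=\|F(u)\|^2-\tfrac1k\langle F(u),\,u^1-u\rangle.\tag{2}$$

> **Method 1** Safeguarded Halpern iteration
>
> 1. Choose $u^1$ and $C\ge0$, and set $u^2=\frac12(u^1+Tu^1)$.
> 2. For $k=2,3,\dots$, receive an arbitrary proposal $z^{k+1}$.
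>    - If $E_{k+1}(z^{k+1})\le \frac{C}{k+1}$, *accept*: $u^{k+1}=z^{k+1}$.
>    - Otherwise, *fall back*: $u^{k+1}=\frac1{k+1}u^1+\frac k{k+1}Tu^k$.

With $T=J$ and proposals from an LSTM, this is the method of Shen et al. (2021), with their step sizes $\lambda_k=1/(k+1)$ substituted. Their listing writes the test at $u^{k+1}$ before that point is assigned, so we read it as a test of the proposal. Their stopping rule only truncates the sequence, and we omit it.

**Theorem 3.1.** *Let $T$ be nonexpansive with a fixed point, and let $d_1$ be the distance from $u^1$ to its set of fixed points. For any proposals, the iterates of Method 1 satisfy*

$$\|F(u^k)\|\le B_k:=\frac12\left(\frac{d_1}{k}+\sqrt{\frac{d_1^2}{k^2}+\frac{4C}{k}}\right)\quad\text{for all }k\ge1,\tag{3}$$

*and every limit point of $\{u^k\}$ is a fixed point of $T$. In particular:*

*(a) for $T=J$, we have $\frac12\|u^k-Ju^k\|\le B_k$;*

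*(b) for $T=2J-\mathrm{Id}$, we have $\|u^k-Ju^k\|\le B_k$.*

*In both cases $d_1$ is the distance from $u^1$ to the saddle points of $f$, and every limit point is a saddle point.*

Part (a) is the theorem of Shen et al. (2021) with its missing factor restored. Their final estimate (33) is a quadratic inequality for $\|F(u^k)\|$ whose solution is exactly (3). The $\frac12$ in the definition of $F$ is lost when they pass from there to their (8). Section 4.1 shows that the correction is necessary. The complete proof of Theorem 3.1 is in **Appendix A1**.

### 3.2 The Bisector Argument

We describe the argument for $C=0$ and nonzero residuals. Let $H_k$ be the perpendicular bisector of $u^k$ and $Tu^k$. The *level* of a point over $H_k$ is its signed distance from $H_k$ in units of $\|F(u^k)\|$, so that $u^k$ has level $1$ and $Tu^k$ has level $-1$. A fixed point is at least as close to $Tu^k$ as to $u^k$, so its level is at most $0$. The bound $k\|F(u^k)\|\le d_1$ therefore follows from one claim:

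> *The starting point $u^1$ has level at least $k$ over $H_k$.*

For $k=1$ this holds by definition. For an accepted proposal, the energy test says precisely that the level is at least $k+1$. A fallback step carries the claim from $k$ to $k+1$ as follows.

1. The point $u^{k+1}$ is the average of $u^1$, at level at least $k$, and $k$ copies of $Tu^k$, at level $-1$. So its level is nonnegative, which means $\|u^{k+1}-u^k\|\le\|u^{k+1}-Tu^k\|$.
2. Since $T$ is nonexpansive, also $\|Tu^{k+1}-Tu^k\|\le\|u^{k+1}-Tu^k\|$. This means that $Tu^k$ has level at most $0$ over $H_{k+1}$.
3. Hence $u^1=(k+1)u^{k+1}-kTu^k$ has level at least $k+1$ over $H_{k+1}$.

Appendix A1 runs the same argument with levels multiplied by $\|F(u^k)\|^2$, which covers $C>0$ and zero residuals at once.

## 4 EXAMPLES AND COMPARISON

### 4.1 The Factor 2 Is Necessary

**Failure of the printed bound.** Take $f(x,y)=xy$, $\alpha=1$, $T=J$ and $C=0$. The only saddle point is the origin, and $J(x,y)=\frac12(x-y,\,x+y)$. From $u^1=(4,0)$ we get $u^2=(3,1)$ and $Ju^2=(1,2)$. Thus

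$$\|u^2-Ju^2\|=\sqrt5>2=B_2 .$$

No proposal has been made at this stage, so the failure does not depend on the network or on how the test is read.

**No smaller factor works.** Keep $f$ and $T=J$, and fix any $C\ge0$ and $k\ge3$. Identify $\mathbb R^2$ with $\mathbb C$ and take $\alpha=\tan(\pi/k)$. Then $J$ is multiplication by

$$q=(1-i\alpha)^{-1}=\cos(\pi/k)\,e^{i\pi/k}.$$

Start at $u^1=d>0$ and let every proposal equal $u^1$. Its energy is $d^2|1-q|^2/4$, so for large $d$ it is always rejected. The fallback rule then gives $ju^j=d(1+q+\dots+q^{j-1})$ for all $j$, and so

$$\|u^k-Ju^k\|=\frac dk\,|1-q^k|=\frac dk\bigl(1+\cos^k(\pi/k)\bigr).$$

Now $kB_k/d\to1$ as $d\to\infty$, and $\cos^k(\pi/k)\to1$ as $k\to\infty$. Hence, for every $C\ge0$ and every $c<2$, the bound $\|u^k-Ju^k\|\le cB_k$ fails on some instance.

### 4.2 Comparison with Existing Proofs

Shen et al. (2021) establish their invariant in displays (9)–(28). They use firm nonexpansiveness, an eight-line base case, two rearrangements of the update rule, and two step-size identities.

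The shortest alternative we know is to adapt the potential proof for the plain Halpern iteration (Diakonikolas & Wang, 2021; Park & Ryu, 2022; Yoon et al., 2026). In our notation, with $F_k=F(u^k)$, it introduces

$$V_k=k(k-1)\|F_k\|^2+k\langle F_k,\,u^k-u^1\rangle$$

and verifies that a Halpern step satisfies

$$V_k-V_{k+1}=k(k+1)\Bigl(\langle F_{k+1}-F_k,\,u^{k+1}-u^k\rangle-\|F_{k+1}-F_k\|^2\Bigr).\tag{4}$$

The right side is nonnegative by cocoercivity of $F$. Identity (4) is short to state, but it holds the work. To check it, one rewrites $u^{k+1}-u^k$ in terms of each endpoint, expands, cancels the mixed products, and matches coefficients. He et al. (2024, (3.7)–(3.10)) perform an equivalent expansion.

Our invariant is equivalent to $V_k\le kC$, and we claim no novelty for it. The simplification is that identity (4) is no longer needed. We expand a single square, to see that a difference of squared distances is affine, and that expansion does not involve the update rule. The update rule enters only as an affine relation among three collinear points, so no mixed products arise and no weights have to be found. The same affine function also gives the base case, the meaning of the test, and the final bound.

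## 5 CONCLUSION

The guarantee for Safeguarded Twin-L2O follows from the position of the starting point relative to a bisector. Accepted proposals certify this position, and fallback steps preserve it. With $C=0$ and fallback steps only, the argument also proves Lieder's sharp bound $\|u^k-Tu^k\|\le2d_1/k$.

**Limitation:** For the original method we prove the corrected inequality, since the printed one is false. Like the original theorem, ours assumes exact resolvent evaluations and does not assert that limit points exist.

## A1 PROOF OF THEOREM 3.1

*Proof.* Step 1 locates the starting point, Step 2 deduces the rate, and Step 3 treats limit points. Put $r_k=\|F(u^k)\|$ and

$$h_k(w):=\tfrac14\bigl(\|w-Tu^k\|^2-\|w-u^k\|^2\bigr)=r_k^2+\langle F(u^k),\,w-u^k\rangle,\tag{5}$$

where the equality holds because $w-Tu^k=(w-u^k)+2F(u^k)$. Thus $h_k$ is affine, $h_k(u^k)=r_k^2$, and $h_k(Tu^k)=-r_k^2$.

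**Step 1.** We show by induction that

$$h_k(u^1)\ge k\,r_k^2-C\quad\text{for all }k\ge1.\tag{6}$$

For $k=1$ we have $h_1(u^1)=r_1^2$. If $u^k$ is an accepted proposal, its test reads $\langle F(u^k),u^1-u^k\rangle\ge kr_k^2-C$, and (6) follows from (5).

It remains to pass from $k$ to $k+1$ when $u^{k+1}$ is given by the fallback formula, as $u^2$ is. Then $u^1=(k+1)u^{k+1}-kTu^k$. Applying the affine functions $h_k$ and $h_{k+1}$ gives

$$h_k(u^1)=k\,r_k^2+(k+1)\,h_k(u^{k+1}),\tag{7}$$

$$h_{k+1}(u^1)=(k+1)\,r_{k+1}^2-k\,h_{k+1}(Tu^k).\tag{8}$$

By nonexpansiveness, and then by (6) and (7),

$$h_{k+1}(Tu^k)\le\tfrac14\bigl(\|u^k-u^{k+1}\|^2-\|Tu^k-u^{k+1}\|^2\bigr)=-h_k(u^{k+1})\le\frac C{k+1}.$$

Since $C\ge0$, (8) now gives (6) for $k+1$.

**Step 2.** Let $u^\star$ be a fixed point nearest to $u^1$. Then $\|u^\star-Tu^k\|\le\|u^\star-u^k\|$, so $h_k(u^\star)\le0$. Therefore

$$k\,r_k^2-C\le h_k(u^1)-h_k(u^\star)=\langle F(u^k),\,u^1-u^\star\rangle\le d_1r_k .$$

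The larger root of $kt^2-d_1t-C$ is $B_k$, so $r_k\le B_k$. This is (3).

**Step 3.** Since $B_k\to0$ and $F$ is continuous, $F$ vanishes at every limit point of $\{u^k\}$, so every limit point is fixed by $T$. Parts (a) and (b) are the cases $F=\frac12(\mathrm{Id}-J)$ and $F=\mathrm{Id}-J$. □

**Remark.** The induction in the appendix of Shen et al. (2021) uses the coefficient $1/(k-1)$ in $E_k$, although their definition gives $1/k$. The proof above covers that convention too. An accepted $u^k$ then satisfies $\langle F(u^k),u^1-u^k\rangle\ge(k-1)r_k^2-C$, which by (5) is again (6).
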